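# A Butterfly Relaxation Makes Local Branching Fixed-Parameter Tractable for Convex Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex program on a compact set with $m$ additional affine complementarity constraints $0\le G_i\perp H_i\ge0$. Local branching asks for a point as good as every branch that differs from a given one in at most $D$ pairs. Enumeration takes about $m^D$ convex programs. We show that the exponent of $m$ need not depend on $D$ if the returned point may lie in the conic butterfly $\min(G_i,H_i)\le\kappa\max(G_i,H_i)$. A randomized method succeeds with constant probability after an expected $O\big((4e/\kappa^2)^D\,m\log(2R/\kappa\delta)\big)$ inexactly solved convex programs. Here $R$ bounds $G$ and $H$, and $\delta$ is an additive tolerance on the objective and the butterfly constraints. For rational linear data no tolerance is needed. The exponent 2 is optimal: for small $\kappa$ and $\delta$ and for $m\ge D/\kappa^2$, every first-order method needs on the order of $(c/(\kappa^2\ln(1/\kappa)))^D$ oracle calls. With a relaxation of bounded width and no restriction on the range of $G$ and $H$, on the order of $(m/D)^D$ calls remain necessary.

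## 1. Mathematical Program with Complementarity Constraint

We study

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad 0\le G(x)\perp H(x)\ge 0. \tag{MPCC}$$

The set $X\subset\mathbb R^n$ is compact and convex, and it includes the constraints $G\ge0$ and $H\ge0$. The function $f$ is convex and continuous, and $G,H:\mathbb R^n\to\mathbb R^m$ are affine. Such problems come from linear bilevel programming, from the control of linear complementarity systems, and from the linearization of any smooth MPCC.

**Definition 1.** The *branch* of a pattern $s\in\{0,1\}^m$ is the set of $x\in X$ with $H_i(x)=0$ whenever $s_i=0$ and $G_i(x)=0$ whenever $s_i=1$.

Fix a reference branch, for instance that of the best known point. After exchanging some $G_i$ with $H_i$, its pattern is $0$. The best value within $D$ switches of it is

$$f_D:=\min\{f(x)\mid x\text{ is feasible and }H_i(x)>0\text{ for at most }D\text{ indices}\}.$$

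This is the local branching neighbourhood of Fischetti and Lodi [9]. If some global minimizer has at most $D$ positive $H_i$, then $f_D$ is the global value.

### Major difficulty

Stationarity gives no information on $f_D$.

**Example.** Minimize $-x_1$ subject to $x_1=\dots=x_D$ and $0\le 1-x_i\perp x_i\ge0$. The origin is a strict local minimizer and is S-stationary. The only other feasible point is better, and it differs from the origin in all $D$ pairs.

Computing $f_D$ by enumeration takes $\sum_{j\le D}\binom mj$ convex programs. Deciding whether $f_D$ is finite already contains Hitting Set, which is W[2]-hard [6].

### Goal

We ask whether a relaxation of the complementarity constraints can remove this cost, and which shape it needs. We obtain three answers.

- For the conic butterfly of slope $\kappa$, the factor $m^D$ can be replaced by $(4e/\kappa^2)^D$ times a polynomial (Theorem 1). The method is randomized, and its output is feasible for the relaxation up to a tolerance.
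- In the first-order oracle model, the base $4e/\kappa^2$ is optimal up to a factor $O(\ln(1/\kappa))$ as $\kappa\to0$ (Theorem 2).
- In the same model, a relaxation of bounded width on an unrestricted range saves essentially nothing (Theorem 3).

For fixed $\kappa$, polynomially many convex programs thus suffice to match the best of $m^{\Theta(\log m)}$ branches.

### Earlier work

The theory of relaxation methods concerns the stationarity of limit points. These are C-stationary for the methods of [16, 19] and M-stationary for those of [11, 12] and for a subfamily of the butterfly relaxations [7], under suitable constraint qualifications. Inexact solves weaken the M-stationarity results [13].

Methods that compare branches use branch-and-cut [20], mixed-integer subproblems [15], or uniform sampling of branches [10]. We know of no bound for them in which the exponent of $m$ is independent of the number of switches.

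The closest work is by Brakensiek and Guruswami [3], who extend Schöning's random walk [17] to linear programs that have a $0/1$ solution. They find a solution in $E^m$ in time $(2-\operatorname{meas}E)^m\operatorname{poly}(m)$, where $E\subset[0,1]$ is a finite union of intervals containing $0$ and $1$. We take from them the idea of steering a walk by a separating hyperplane. In their setting all nonzero entries of the unknown solution equal one. For (MPCC) the entries are unknown and may differ by many orders of magnitude. This requires a different walk, and the cost per switch grows from order $1/\kappa$ to order $1/\kappa^2$.

As in permissive local search [14], the point we return may lie outside the neighbourhood.

## 2. Butterfly relaxation schemes

Write $(a,b)$ for a pair $(G_i,H_i)$. The butterfly relaxation of Dussault, Haddou and Migot [7] imposes

$$(b-t\theta_r(a))(a-t\theta_r(b))\le0,\tag{1}$$

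where $\theta_r$ is smooth, increasing and concave, $\theta_r(0)=0$ and $\theta_r\le1$. Its wings leave the origin with slope $t\theta_r'(0)$.

**Definition 2.** For $0<\kappa<1$, the *conic butterfly* is

$$B_\kappa:=\{(a,b)\in\mathbb R^2_+\mid \min(a,b)\le\kappa\max(a,b)\}.$$

If $t\theta_r'(0)\le1$ and $\kappa\le t\theta_r(R)/R$, then every point of $B_\kappa\cap[0,R]^2$ satisfies (1). Indeed, if $b\le\kappa a$, concavity gives $b\le t\theta_r(a)$ and $t\theta_r(b)\le b\le a$. The other case is symmetric. So the points we compute are also feasible for these members of the original family, up to the tolerance used below.

The set $B_\kappa$ is the union of two convex wings. Put

$$\ell_i^0:=H_i-\kappa G_i,\qquad \ell_i^1:=G_i-\kappa H_i.$$

For a tolerance $\delta>0$, the *wing program* of a pattern $s$ is the convex program

$$\min_{x\in X}f(x)\quad\text{s.t.}\quad \ell_i^{s_i}(x)\le\delta,\quad i=1,\dots,m. \tag{$W_s$}$$

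It only has to be solved approximately. The symbol $\varnothing$ stands for "no point", with $f(\varnothing)=+\infty$.

**Definition 3.** A *$\delta$-solution* of $(W_s)$ is a pair $(x,w)$ with $w\in\mathbb R^m_+\setminus\{0\}$ and the following two properties.

- Either $x=\varnothing$, or $x\in X$ and $\ell_i^{s_i}(x)\le2\delta$ for all $i$.
- For every $z\in X$,

$$f(z)<f(x)-\delta\quad\Longrightarrow\quad\sum_i w_i\big(\ell_i^{s_i}(z)-\delta\big)\ge0.\tag{2}$$

A primal-dual solver provides such a pair. Suppose that $x$ has the first property, and that the multipliers $\lambda\ge0$ have dual value at least $f(x)-\delta$. Then (2) holds with $w=\lambda$, or with any $w$ if $\lambda=0$. A certificate of infeasibility gives a pair $(\varnothing,w)$. No constraint qualification is needed for existence.

**Lemma 1.** *A $\delta$-solution exists. If $f$ is convex and $\Lambda$-Lipschitz on $\mathbb R^n$, one can be found with $O(n\log(2+\Lambda\operatorname{diam}X/\delta))$ evaluations of $f$ and of a subgradient.*

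*Proof.* Let $W$ be the feasible set of $(W_s)$. If $W$ is empty, put $x=\varnothing$ and $Y=X$. Otherwise let $x$ minimize $f$ on $W$, and put $Y=\{z\in X\mid f(z)\le f(x)-\delta\}$.

The set $Y$ is compact, convex and disjoint from $W$. If it is empty, any $w$ will do. Otherwise $\min_{z\in Y}\max_i\ell_i^{s_i}(z)>\delta$, and the minimax theorem gives a probability vector $w$ with $\sum_iw_i\ell_i^{s_i}>\delta$ on $Y$. This proves (2).

For the second claim we may assume that $W$ is not empty. Run the centre of gravity method on $W$, within its affine hull. After $j$ evaluations, its best point $x$ has error $O(\Lambda\operatorname{diam}X\,(1-1/e)^{j/n})$ [4, Theorem 2.1].

Let $\hat f\le f$ be the maximum of the linearizations collected. The method makes the same run on $\hat f$, so the error bound also applies to $\hat f$. After the stated number of evaluations, $f(x)\le\min_W\hat f+\delta/2$. Now repeat the minimax argument with the known set $Y=\{z\in X\mid\hat f(z)\le f(x)-\delta\}$. ∎

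## 3. Generic algorithm

Each pair carries a wing $s_i$ and a counter $\nu_i$. The multipliers choose the pair to update, and the counter discounts pairs that have been chosen often.

> **Algorithm 1** (one run).
>
> **Data:** slope $\kappa$, tolerance $\delta$, bound $R$, and $N:=\lceil\log_2(R/\kappa\delta)\rceil$.
>
> Set $s:=0$ and $\nu:=0$. Compute a $\delta$-solution $(x,w)$ of $(W_s)$ and set $x_{opt}:=x$.
>
> **Repeat:**
> 1. Draw an index $i$ with probability proportional to $2^{-\nu_i}w_i$.
> 2. Apply exactly one of the following rules.
>    - If $s_i=0$ and $\nu_i=N$, **return** $x_{opt}$.
>    - If $s_i=0$ and $\nu_i<N$, increase $\nu_i$ by one and, with probability $\kappa^2/2$, set $s_i:=1$.
>    - If $s_i=1$, set $s_i:=0$ with probability $\kappa$.
> 3. If $s$ has changed, compute a $\delta$-solution $(x,w)$ of $(W_s)$. Replace $x_{opt}$ by $x$ if $f(x)<f(x_{opt})$.

The algorithm needs neither $D$ nor a target value.

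To see why counters are needed, suppose first that all pairs of a target point $x^*$ have the same size. By (2), an index drawn in proportion to $w$ is then on the wrong wing with probability at least $\kappa/(1+\kappa)$. So $D$ lucky switches reach the pattern of $x^*$. This is the argument of [3, 17]. With unequal sizes it fails, because $w$ may put almost all its mass on tiny pairs that are already correct.

The number $2^{-\nu_i}R$ serves as a decreasing guess of the size of pair $i$. The halving is reminiscent of Clarkson's reweighting [5]. The two switching probabilities are tuned so that the $m-D$ correct pairs cost nothing in the success probability, whatever their sizes.

## 4. Complexity theorem

We make the following assumptions.

1. $X$ is compact and convex, $f$ is convex and continuous, and $G$ and $H$ are affine and map $X$ into $[0,R]^m$.
2. $0<\kappa<1$ and $0<\delta\le R$.
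3. The solver returns $\delta$-solutions. Its choice among them may depend on the whole past.

**Theorem 1.** *Let $x^*$ be feasible for (MPCC), with $H_i(x^*)>0$ for at most $D$ indices. With probability at least $(\kappa^2/4e)^D$, Algorithm 1 returns $x\in X$ such that*

$$f(x)\le f(x^*)+\delta,\qquad \min(G_i(x),H_i(x))\le\kappa\max(G_i(x),H_i(x))+2\delta\quad\text{for all }i.\tag{3}$$

*In expectation, a run makes at most $1+2mN$ iterations and solves at most $1+\kappa^2mN$ wing programs.*

*In particular, if $f_D<\infty$, then with probability at least $1-1/e$ the best point of $\lceil(4e/\kappa^2)^D\rceil$ runs satisfies (3) with $f_D$ in place of $f(x^*)$.*

The proof uses a product potential that depends on $x^*$. Let $J=\{i\mid H_i(x^*)>0\}$, let $s^*$ be the indicator vector of $J$, and put

$$y_i:=\max\{G_i(x^*),H_i(x^*),\delta\}\in[\delta,R],\qquad
\sigma_i:=\begin{cases}-\kappa&\text{if }s_i=s_i^*,\\ 1&\text{if }s_i\ne s_i^*.\end{cases}$$

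Complementarity of $x^*$ gives

$$\ell_i^{s_i}(x^*)-\delta\le\sigma_iy_i.\tag{4}$$

Put $\tau_i:=2^{\nu_i}y_i/R$. Then $\tau_i\le1$ when $\nu_i=0$, and $\tau_i\ge1/\kappa>1$ when $\nu_i=N$. Let $\gamma:=\kappa^2/(4e)$ and

$$\chi(\tau):=\begin{cases}\gamma e^{\tau}&\text{if }\tau<1/2,\\[1mm] \dfrac{\kappa^2}{2(1+\tau)}&\text{if }\tau\ge1/2.\end{cases}$$

For $1/2\le\tau\le1$ we have $\chi(\tau)\ge\kappa^2/4=\gamma e$. Hence

$$\chi(\tau)\ge\gamma e^\tau\quad\text{for }0\le\tau\le1.\tag{5}$$

Give pair $i$ the following weight $\varphi_i\in[0,1]$.

| | $s_i=0$ | $s_i=1$ |
|---|---|---|
| $i\notin J$ | $1$ | $\kappa/(\kappa+\tau_i)$ |
| $i\in J$ | $\chi(\tau_i)$ if $\nu_i<N$, and $0$ if $\nu_i=N$ | $\chi(\tau_i)$ if $\tau_i<1$, and $1$ if $\tau_i\ge1$ |

**Lemma 2.** *Suppose that $i$ is drawn in Step 1. Let $\varphi_i'$ be its weight after Step 2, with $\varphi_i'=0$ if the run stops. Then*

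$$\mathbb E[\varphi_i']\ge(1+\sigma_i\tau_i)\,\varphi_i.$$

*Proof.* Write $\tau$ for $\tau_i$ before the update. Increasing $\nu_i$ doubles $\tau$.

*Case $i\notin J$, $s_i=0$.* Here $\sigma_i=-\kappa$. If $\nu_i=N$, then $1-\kappa\tau\le0$ and there is nothing to prove. Otherwise

$$\mathbb E[\varphi_i']=1-\frac{\kappa^2}{2}\cdot\frac{2\tau}{\kappa+2\tau}\ge1-\kappa\tau.$$

*Case $i\notin J$, $s_i=1$.* Here $\sigma_i=1$, and

$$\mathbb E[\varphi_i']=\kappa+(1-\kappa)\frac{\kappa}{\kappa+\tau}=(1+\tau)\frac{\kappa}{\kappa+\tau}.$$

*Case $i\in J$, $s_i=0$.* Here $\sigma_i=1$. If $\nu_i=N$, both sides vanish, so let $\nu_i<N$.

If $\tau\ge1/2$, a switch produces the weight $1$. Thus $\mathbb E[\varphi_i']\ge\kappa^2/2=(1+\tau)\chi(\tau)$.

If $\tau<1/2$, then $2\tau<1$ and the new counter is still below $N$. Both outcomes have weight $\chi(2\tau)$. By (5),

$$\chi(2\tau)\ge\gamma e^{2\tau}=e^\tau\chi(\tau)\ge(1+\tau)\chi(\tau).$$

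*Case $i\in J$, $s_i=1$.* Here $\sigma_i=-\kappa$. If $\tau<1$, then $\nu_i<N$ and the weight does not change. If $\tau\ge1$, then $\varphi_i=1$ and $\mathbb E[\varphi_i']\ge1-\kappa\ge1-\kappa\tau$. ∎

*Proof of Theorem 1.* We first bound the length of a run. At most $mN$ iterations increase a counter. So the expected number of switches from $0$ to $1$ is at most $\kappa^2mN/2$, and there are no more switches back than that. This bounds the number of wing programs.

After a switch to $1$, the index is drawn at most $1/\kappa$ times in expectation before it switches back. The expected number of iterations is therefore at most $1+mN+\kappa mN/2$. In particular, the run is almost surely finite.

Say that the run has *succeeded* once $f(x_{opt})\le f(x^*)+\delta$. The second part of (3) then holds by Definition 3. Let $\Phi:=\prod_i\varphi_i\in[0,1]$. Initially $s=0$ and every $\tau_i\le1$, so (5) gives $\Phi\ge\gamma^{|J|}\ge\gamma^D$.

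Consider an iteration that starts before success. Then $f(x^*)<f(x)-\delta$, so (2) and (4) give

$$\sum_iw_i\sigma_iy_i\ge0.\tag{6}$$

Index $i$ is drawn with probability $\pi_i=2^{-\nu_i}w_i/Z$, where $Z=\sum_j2^{-\nu_j}w_j$. Only the factor $\varphi_i$ of $\Phi$ changes. Since $\pi_i\tau_i=w_iy_i/(RZ)$, Lemma 2 and (6) show that the new potential $\Phi'$ satisfies

$$\mathbb E[\Phi'\mid\text{past}]\ge\Phi\sum_i\pi_i(1+\sigma_i\tau_i)=\Phi\Big(1+\frac1{RZ}\sum_iw_i\sigma_iy_i\Big)\ge\Phi.$$

After $j$ iterations, let $V_j=1$ if the run has succeeded, $V_j=0$ if it has stopped without success, and $V_j=\Phi$ otherwise. Then $(V_j)$ is a submartingale with values in $[0,1]$, and it converges almost surely to the indicator of success. Hence

$$\mathbb P(\text{success})\ge\mathbb E[V_0]\ge\gamma^D.$$

The bound holds conditionally on all earlier runs, which gives the last claim. ∎

### Linear data

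**Corollary 1.** *Let $X$ be a polytope and $f$ linear. Let all data, including $\kappa$, be rational, of total encoding length $L$. If $f_D<\infty$, a randomized algorithm finds, with probability at least $1-1/e$, a point $x\in X$ with*

$$f(x)\le f_D\qquad\text{and}\qquad (G_i(x),H_i(x))\in B_\kappa\ \text{ for all }i.$$

*Its expected running time is $(4e/\kappa^2)^D\operatorname{poly}(L)$ bit operations.*

*Proof.* A linear program of polynomial size has an optimal value, and primal and dual solutions or a certificate of infeasibility, of polynomial size [18]. So we can take $R=2^{\operatorname{poly}(L)}$, and $f_D$ has polynomial size. So does, uniformly in $s$,

$$\zeta_s:=\min\{\zeta\mid x\in X,\ f(x)-f_D\le\zeta,\ \ell_i^{s_i}(x)\le\zeta\text{ for all }i\}.$$

Choose $\delta=2^{-\operatorname{poly}(L)}$ so small that $\zeta_s\le2\delta$ implies $\zeta_s\le0$. Perform the runs of Theorem 1. For each pattern visited, also solve its wing program with zero tolerance, and return the best point so obtained. A successful run visits a pattern with $\zeta_s\le 2\delta$, hence with $\zeta_s\le0$.

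The number $N$ is polynomial in $L$. All probabilities are rationals of polynomial size, so they can be sampled exactly in expected polynomial time. ∎

For a smooth nonconvex MPCC, this applies to the linearization at a feasible point, restricted to a box. Suppose that some linearized descent direction leaves the reference branch in at most $D$ biactive pairs. Then the algorithm finds, with constant probability, a direction of at least the same descent in the linearized butterfly.

### Feasible points

If feasibility can be restored at a Lipschitz cost, we obtain an approximation scheme for (MPCC) itself. Let $\|\cdot\|$ be any $\ell_p$ norm, and take minima and maxima componentwise.

**Corollary 2.** *In addition to Assumptions 1–3, suppose that $f_D<\infty$ and that $\|\max(G,H)\|\le\Gamma$ on $X$. Suppose that a map $P$ sends each $x\in X$ to a feasible point with*

$$f(P(x))\le f(x)+\Lambda\|\min(G(x),H(x))\|.$$

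*Then, with probability at least $1-1/e$, the runs of Theorem 1 yield a feasible point of value at most $f_D+\kappa\Lambda\Gamma+(1+2\Lambda m)\delta$.*

*Proof.* By (3), $\|\min(G(x),H(x))\|\le\kappa\Gamma+2\delta m$. Apply $P$. ∎

For example, let $x=(u,y)$, where $y$ must solve a linear complementarity problem with parameter $u$ and a positive definite matrix $M$ of modulus $\mu$. Let $P$ solve that problem at the given $u$, and assume that the result stays in $X$. Then $P$ moves $y$ by at most $\mu^{-1}(1+\|M\|_2)\|\min(G,H)\|_2$ [8]. So the hypothesis holds when $f$ is Lipschitz in $y$.

**Remark.** Complementarity of $x^*$ enters the proof only through (4). If the pairs of $x^*$ merely lie in $B_{\kappa'}$ with $\kappa'<\kappa$, then (4) holds with $\kappa-\kappa'$ in place of $\kappa$ in $\sigma_i$, where $s^*$ records the wings of $x^*$. Using $\kappa-\kappa'$ in $N$ and in Step 2, we can therefore match the best point of the thinner butterfly within $D$ switches. The number of runs is $\lceil(4e/(\kappa-\kappa')^2)^D\rceil$.

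## 5. Comparison between methods

We now compare Algorithm 1 with all first-order methods. A *$Q$-call method* is a randomized algorithm that knows $X$, $G$, $H$, $D$ and the relaxation. It may make at most $Q$ calls to an oracle returning $f(x)$ and a subgradient, and its other computations are free. It must succeed with probability at least $1/2$ for every convex $f$ that is 1-Lipschitz in the $\ell_1$ norm, and for every valid oracle.

By Lemma 1, Theorem 1 and Markov's inequality, there is such a method for (3), with $f_D$ in place of $f(x^*)$. Its $Q$ is $(4e/\kappa^2)^D$ times a polynomial in $m$, $n$, $N$ and $\log(2+\operatorname{diam}X/\delta)$.

**Theorem 2.** *Let $\kappa\le e^{-3}$, $0<\delta\le\kappa^2/2$, $D\ge1$ and $m\ge D/\kappa^2$. There are data $X,G,H$, with $R=1$ and $X\subset[0,1]^n$ for some $n\le m$, such that every $Q$-call method achieving (3) with $f_D$ in place of $f(x^*)$ satisfies*

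$$Q+1\ge\frac12\left(\frac{1}{8e^6\,\kappa^2\ln(1/\kappa)}\right)^{D}.$$

Fix a small $\kappa$ and let $D\to\infty$. It follows that no bound of the form $(C\kappa^{-2+\eta})^D$ times a polynomial is possible, for any $\eta>0$ and any constant $C$.

**Definition 4.** A set $S\subset\mathbb R^2$ is *thin* if for every $\alpha>0$ there is $\rho>0$ such that $\min(a,b)\le\alpha\rho$ for all $(a,b)\in S\cap\mathbb R^2_+$ with $a+b=\rho$.

**Theorem 3.** *Let $S$ be thin, $0\le\delta\le1/2$, $D\ge1$, and $m=kD$ with an integer $k\ge2$. There are data $X,G,H$ such that every $Q$-call method that returns $x\in X$ with $f(x)\le f_D+\delta$ and all pairs in $S$ satisfies*

$$Q+1\ge\tfrac12(m/D)^D.$$

Enumeration visits at most $(em/D)^D$ branches, so it is nearly optimal for thin sets.

Every set on which $\min(a,b)$ is bounded is thin. For fixed parameters, this covers the relaxations of [11, 12, 16, 19] and also (1), whose wings level off at height $t$. The hard instance then has $G$ and $H$ of size $m$ times the width of the relaxation.

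If the range is restricted to $[0,R]^2$, the Scholtes set $ab\le\kappa R^2$ and the Kanzow–Schwartz set $\min(a,b)\le\kappa R$ contain $B_\kappa\cap[0,R]^2$. So Theorem 1 applies to them. However, they then impose nothing on pairs smaller than $\kappa R$, whereas $B_\kappa$ constrains pairs of every size.

The two cases are exhaustive for symmetric relaxations $S=\{(a,b)\in\mathbb R^2_+\mid\min(a,b)\le\omega(a+b)\}$ with $\omega\ge0$.

- If $\inf_{\rho>0}\omega(\rho)/\rho=0$, then $S$ is thin.
- Otherwise $\omega(\rho)\ge\alpha\rho$ for all $\rho>0$ and some $\alpha\in(0,1/2)$. Then $S$ contains $B_\kappa$ with $\kappa=\alpha/(1-\alpha)$.

So the slope of the wings decides whether local branching is tractable in this model.

### Proofs of the lower bounds

Both proofs hide a good vertex from the oracle, a standard device in information complexity (see [2] for mixed-integer problems).

Split $kD$ variables into $D$ blocks of size $k\ge2$, and let $X$ be the product of the $D$ unit simplices. Put $G_i=A(1-x_i)$ and $H_i=A'x_i$, with $A,A'>0$. The feasible points are the $k^D$ vertices of $X$, and each has exactly $D$ positive $H_i$. Call $x\in X$ *admissible* if it satisfies the relaxed constraints required of the output.

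**Lemma 3.** *Suppose that every admissible point has a coordinate at least $1-\beta$ in each block. Let $j\ge0$ be an integer with $j+\delta<(1-\beta)D$. Then every $Q$-call method that returns an admissible point with $f(x)\le f_D+\delta$ satisfies*

$$(Q+1)\binom{D}{j+1}k^{-(j+1)}\ge\frac12.$$

*Proof.* Let $v(x)$ be a vertex maximizing $v^Tx$, with a fixed rule for ties, and put $\bar f(x):=v(x)^Tx$. For a vertex $u$, put

$$f^u(x):=\max\{v^Tx\mid v\text{ is a vertex and }v^Tu\le j\}.$$

Since $k\ge2$, the maximum is over a nonempty set. The function $f^u$ is convex and 1-Lipschitz in the $\ell_1$ norm. We have $f^u(u)\le j$, so $f_D\le j$ for this objective. If $v(x)^Tu\le j$, then $f^u(x)=\bar f(x)$ and $v(x)$ is a subgradient of $f^u$ at $x$. Let the oracle return $v(x)$ in that case.

Fix the random bits of the method, and run it for at most $Q$ calls with the answers $(\bar f(x),v(x))$. This gives at most $Q+1$ points, including the output. Suppose that $v(x)^Tu\le j$ at all of them. Then the run on $f^u$ is the same. If its output is admissible, it has

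$$f^u(x)=\bar f(x)\ge(1-\beta)D>j+\delta.$$

So the method fails on $f^u$.

For a fixed vertex $v$ and a uniformly random vertex $u$, the probability that $v^Tu\ge j+1$ is at most $\binom D{j+1}k^{-(j+1)}$. Take a union bound over the $Q+1$ points and average over the random bits. ∎

*Proof of Theorem 3.* Take $\alpha=1/(2m)$ and the corresponding $\rho$, and put $A=A'=\rho$. Each coordinate of an admissible point is at most $\alpha$ or at least $1-\alpha$. The largest coordinate of a block is at least $1/k>\alpha$, so it is at least $1-\alpha$.

Apply Lemma 3 with $\beta=\alpha$ and $j=D-1$. This is allowed because $\alpha D\le1/4$ and $\delta\le1/2$. ∎

*Proof of Theorem 2.* Put $h=\ln(1/\kappa)\ge3$, $A=\kappa h<1$, $A'=1$ and $k=\lfloor1/(3\kappa^2h)\rfloor$. Since $1/(3\kappa^2h)\ge e^6/9>4$, we have

$$\frac1{4\kappa^2h}\le k\le\frac1{\kappa^2}.$$

So $kD\le m$. Let the remaining $m-kD$ pairs be identically zero.

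Let $x$ be admissible. Since $2\delta\le\kappa^2$, each $i\le kD$ satisfies one of

$$x_i\le\kappa^2h(1-x_i)+\kappa^2\le2\kappa^2h,\qquad\qquad \kappa h(1-x_i)\le\kappa x_i+\kappa^2\le2\kappa.$$

The largest coordinate of a block is at least $1/k\ge3\kappa^2h$. It therefore satisfies the second inequality, and is at least $1-2/h$.

Take $\beta=2/h$ and $j=\lfloor(1-3/h)D\rfloor$. Then $(1-\beta)D-j\ge D/h>\delta$, so Lemma 3 applies. Finally $k^{3/h}\le\kappa^{-6/h}=e^6$, and hence

$$\binom D{j+1}k^{-(j+1)}\le2^Dk^{-(1-3/h)D}\le\left(\frac{2e^6}{k}\right)^D\le(8e^6\kappa^2h)^D.\qquad∎$$

### The remaining logarithm

The classical search tree finds a hitting set of size $D$ for sets of size $d$ in time $d^D$ times a polynomial [6]. The next result shows that a running time with base $o(\kappa^{-2})$ in Corollary 1 would lower this base from $d$ to $o(d)$.

**Proposition 1.** *Suppose that, for some rational $\kappa$, the task of Corollary 1 can be done in time $b^D\operatorname{poly}(L)$. Then Hitting Set with budget $D$ and sets of size at most $d\le1/(2\kappa^2)$ can be solved in randomized time $(eb)^D$ times a polynomial.*

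*Proof.* Colour the $m$ elements at random with $D$ colours, as in [1]. A given hitting set of size at most $D$ receives distinct colours with probability at least $D!/D^D\ge e^{-D}$.

Let $X\subset[0,1]^m$ require that $x$ sums to at least $1$ on every set and to at most $1$ on every colour class. Put $f=0$, $G_i=2\kappa(1-x_i)$ and $H_i=x_i$. A hitting set with distinct colours shows that $f_D=0$.

Conversely, let $x\in X$ have all its pairs in $B_\kappa$. Then each coordinate satisfies $x_i<2\kappa^2\le1/d$ or $x_i\ge2/3$. The coordinates of the second kind meet every set, and there is at most one of each colour. They form a hitting set of size at most $D$. Repeat with $O(e^D)$ colourings. ∎

## 6. Conclusions and perspectives

**Conclusions.**

- For convex data, the conic butterfly lets a randomized method match every branch within $D$ switches using $(4e/\kappa^2)^D$ short runs of inexact convex solves.
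- The bound $R$ and the tolerance enter only through a logarithm, and no constraint qualification is used.
- In the first-order oracle model, the exponent of $\kappa$ is optimal, and thin relaxations do essentially no better than enumeration.

**Perspectives.**

- A factor of order $\ln(1/\kappa)$ separates the bases in Theorems 1 and 2.
- We have no deterministic algorithm with the same running time.
- For nonconvex data, our results apply only to linearized or convexified subproblems.
- The bounds are worst-case, and the algorithm has not been tested numerically.
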